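# Depth-Width Trade-offs for ReLU Networks without Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatziafratis, Nagarajan, Panageas and Wang proved that shallow ReLU networks need exponential width to represent the iterates of an interval map with a period that is not a power of two. They conjectured that chaos is the general cause of such separations. For iterates of a ReLU network with one input this is correct. We determine how far it remains correct.

It fails with two inputs. We construct a ReLU network on the unit square that has zero topological entropy and no period other than one. Its $k$-th iterate nevertheless needs width $2^{\Omega(k/l)}$ at depth $l$, under the uniform distribution and at error arbitrarily close to the trivial value $1/2$. The dimension, the error and the order of the exponent are optimal. We then show that such examples are exceptional. In every dimension, and for almost every choice of parameters, the number of activation patterns of the iterates grows exactly at the rate of the topological entropy. For almost every network, therefore, exponential depth separation is equivalent to chaos.

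## 1 Introduction

One hidden layer suffices to approximate any continuous function on a cube [Cyb89], so the approximation theory of neural networks is mostly about cost. Telgarsky [Tel15, Tel16] showed that the cost can depend exponentially on depth. The $k$-fold composition of a tent map is a narrow network with $O(k)$ layers, and it oscillates too often for a shallow network of moderate width to follow it.

Chatziafratis, Nagarajan, Panageas and Wang [CNPW19] explained this example through Sharkovsky's theorem. If an interval map $f$ has a period that is not a power of two, then $f^k$ crosses some interval exponentially often. Networks with $l$ layers then need width $2^{\Omega(k/l)}$ to classify a suitable set of points as $f^k$ does. In Section 1.4 of their paper they conjecture that chaotic behavior is "the main culprit" when depth cannot be traded for a moderate amount of width.

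We study this conjecture in its original setting, the compositions of one fixed network, and allow the network several inputs. Our examples are non-chaotic in the following strong sense.

**Definition 1.1 (Trivial recurrence).** Let $F$ be a continuous self-map of a compact set $K\subset\mathbb R^d$. A point $p$ is *recurrent* if $F^{t}(p)\to p$ along some sequence of times $t\to\infty$. We say that $F$ has *trivial recurrence* if every recurrent point is a fixed point.

Periodic points are recurrent, so such a map has no period other than one.

### 1.1 Periods, Entropy and the Chaos Conjecture

In the plane, periods alone do not measure chaos: a rotation by $120^\circ$ has period three. The standard measure in all dimensions is topological entropy.

Call a subset of $K$ *$(k,\varepsilon)$-separated* if any two of its points $p\neq q$ satisfy $\|F^t(p)-F^t(q)\|_\infty>\varepsilon$ for some $0\le t<k$. Let $S(k,\varepsilon)$ be the largest size of such a set. With logarithms to base two, the entropy is
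$$h(F)=\sup_{\varepsilon>0}\ \limsup_{k\to\infty}\frac1k\log S(k,\varepsilon).$$

Trivial recurrence implies $h(F)=0$. Indeed, by Poincaré recurrence every invariant probability measure is carried by the fixed points and so has entropy zero, and $h(F)$ is the supremum of these entropies [Wal82].

On the interval, periods, entropy and oscillations are linked by two classical results.

**Theorem 1.2 ([ALM00, Chapter 4], [MS80]).** *A continuous interval map $f$ has positive entropy if and only if it has a period that is not a power of two. If $f$ is piecewise monotone, then $f^k$ has $2^{h(f)k+o(k)}$ monotone pieces.*

Suppose $f$ is a ReLU network with one input and $h(f)=0$. Passing from $f^t$ to $f^{t+1}$ adds a bounded number of breakpoints on each monotone piece of $f^t$. Hence $f^k$ has $2^{o(k)}$ affine pieces, and one hidden layer of width $2^{o(k)}$ computes it exactly.

The conjecture of [CNPW19] is informal. We read it as predicting a positive answer to the following question.

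> If the iterates of a ReLU network need exponential width at every fixed depth, must the network have positive entropy?

### 1.2 Folding at a Small Scale: A Motivating Example

Consider the self-map of $[-1,1]\times[0,1]$ given by
$$G(x,y)=\Big(\max\big\{-1,\ \min\{x,\ y-x,\ 27x\}\big\},\ \ y/3\Big).\tag{1.1}$$
Writing $\sigma(v)=\max\{v,0\}$, its coordinates are $\sigma(27x+1)-26\sigma(x)-\sigma(2x-y)-1$ and $\sigma(y)/3$. So $G$ is a network with four ReLUs.

Neither coordinate ever increases along an orbit, so every orbit converges to a fixed point. However, the *ratio* $x/y$ follows a tent map while both coordinates shrink. These folds become invisible at any fixed resolution $\varepsilon$, and they create no entropy. The term $27x$ later magnifies their outcome.

Section 3.1 shows that this already gives a lower bound of the kind proved in [CNPW19]. That bound concerns specially chosen points. Since all orbits converge, $G^k$ converges in $L^1$, and a single network approximates all late iterates on average. To get hardness on average, typical orbits must shrink, fold and grow again infinitely often. The difficulty is to arrange this with a continuous map of the plane without creating any new recurrent point.

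### 1.3 Informal Statements of the Results

Our first theorem answers the question negatively.

**Theorem 1.3.** *For every $\eta>0$ there is a ReLU network $F:[0,1]^2\to[0,1]^2$ with trivial recurrence and the following property. For all large $k$, a network with $l$ layers needs width $\Omega(2^{k/(21l)})$ to approximate the first coordinate of $F^k$ with $L^1$ error, or with classification error under the uniform distribution, below $1/2-\eta$.*

Our second theorem says that the answer is positive outside a set of parameters of measure zero.

**Theorem 1.4.** *Fix a ReLU architecture with $d$ inputs and $d$ outputs. For almost every choice of weights and biases for which the network $F$ maps $[0,1]^d$ into itself, $F^k$ has $2^{h(F)k+o(k)}$ activation patterns on the cube. If $h(F)=0$, then $F^k$ is computed exactly at constant depth and width $2^{o(k)}$. If $h(F)>0$, then at every fixed depth, uniform approximation to a constant accuracy needs exponential width for infinitely many $k$.*

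The formal versions are Theorems 4.1 and 5.1.

### 1.4 Other Related Work

The bounds of [CNPW19] have been sharpened in several ways. Chatziafratis, Nagarajan and Panageas [CNP20] improved the growth rate and obtained $L^1$ bounds when the Lipschitz constant matches it. Bu, Zhang and Luo [BZL20] replaced periods by topological entropy. Sanford and Chatziafratis [SC22] used the itineraries of cycles, and showed that unimodal maps in the period-doubling regime have easy iterates. These papers treat interval maps, and all their exponential lower bounds concern maps of positive entropy.

The closest work in dynamics is on *multiplicity entropy*, which measures how many pieces of $F^k$ can meet at one point. It was introduced by Buzzi [Buz97] and studied by Kruglikov and Rypdal [KR06]. The device of making a piecewise affine map act on the angles of a cone comes from this literature; see also [Buz09a, Buz09b]. In particular, it is known that a contracting cone can have exponentially many pieces and zero entropy. Its iterates converge uniformly to a constant, so it gives no lower bound at fixed accuracy.

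The principle that small multiplicity makes entropy equal to the growth rate of pieces is also known, and it applies to piecewise affine surface homeomorphisms [Buz09a, IS07]. Small multiplicity was known to be generic for piecewise affine expanding maps, which may be discontinuous [Buz99]. General position arguments are standard for networks with untied weights [HR19]. The new step in Theorem 1.4 is Lemma 5.2, which proves general position when the same parameters are reused at every iteration.

Three further ideas in our examples have precedents. Cantor sets were used for depth separation in [MSS19]. Tent maps of shrinking size, and outputs held fixed during ever longer stages of computation, appear in approximation by recurrent networks; see [HPY26] and its references. Our geometrically growing waiting times imitate Bowen's attracting heteroclinic cycle [Tak94].

## 2 Further Background: Counting Pieces

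A *network with $l$ layers and width $u$* has $l$ hidden layers of at most $u$ ReLUs each, an affine output, and arbitrary real parameters. A map is *PL* if it is continuous and piecewise affine with finitely many pieces. We use one known bound in each direction.

**Lemma 2.1 (after [Tel15]).** *Let $g$ be a real-valued network with $l$ layers and width $u$, and let $c\in\mathbb R$. Every line segment can be partitioned into at most $2(u+1)^l$ intervals on which $\mathbf 1[g\ge c]$ is constant.*

*Proof.* On an interval where the previous layers are affine, each unit of the next layer has at most one breakpoint. So $g$ has at most $(u+1)^l$ affine pieces. The threshold splits each of them into at most two intervals. ∎

**Lemma 2.2 ([HBDS21]).** *Fix a convex polytope $K\subset\mathbb R^d$. A PL function on $K$ that agrees at each point with one of $p$ affine functions is computed exactly by a network with $\lceil\log(d+1)\rceil$ layers and width $O(p^{2d^2+3d+1})$.*

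The result is stated in [HBDS21] for functions on $\mathbb R^d$. To obtain this version, compose with the nearest-point projection onto $K$, which is PL and multiplies $p$ by at most a constant. In particular, every PL self-map of the square is a ReLU network with two layers.

## 3 Trivial Recurrence Allows Exponential Oscillation

This section proves the following theorem.

**Theorem 3.1.** *For every $\gamma\in(0,1/2)$ there are a PL map $F:[0,1]^2\to[0,1]^2$ and an integer $k_0$ with the following properties, where $f_k$ denotes the first coordinate of $F^k$.*

1. *$F$ has trivial recurrence.*
2. *Let $k\ge k_0$, $c\in(\gamma,1-\gamma)$ and $x_1\in[0,1]$. Let $\chi:[0,1]\to\{0,1\}$ be constant on each of $M$ intervals that partition $[0,1]$. For uniform $x_2\in[0,1]$,*
$$\Pr\Big[\chi(x_2)\ne\mathbf 1[f_k(x_1,x_2)\ge c]\Big]\ \ge\ \frac12-11\gamma-(M+1)2^{-k/21}.$$

We first analyze the simpler map (1.1).

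### 3.1 Warm up: Four ReLUs and the Cantor set

**Proposition 3.2.** *For each $k\ge4$ there is a finite set of points on which the first coordinate of $G^k$ takes the values $0$ and $-1$, and on which every network with $(u+1)^l\le2^{3k/4-7}$, thresholded at $-1/2$, has classification error at least $1/4$.*

*Proof.* Start at $(x_0,1)$ with $x_0\in[0,1]$. The orbit is $(x_t,3^{-t})$. While $x_t\ge0$, the ratio $r_t=3^tx_t$ satisfies $r_{t+1}=3\min\{r_t,1-r_t\}$.

Put $j=\lfloor k/4\rfloor$ and $n=3j-2$. Consider the $2^n$ intervals at stage $n$ of the middle-thirds Cantor construction. On each of them $r_0,\dots,r_n\in[0,1]$, and $r_0\mapsto r_n$ is an affine bijection onto $[0,1]$.

At the left endpoint we have $r_n\in\{0,1\}$, so $x_k=0$. At the midpoint we have $(r_n,r_{n+1},r_{n+2})=(\frac12,\frac32,-\frac32)$. Hence $x_{3j}\le-27^{-j}$, and so $x_k=-1$.

Take these $2^n$ pairs of points. By Lemma 2.1 the network gives different labels to at most $2(u+1)^l\le2^{n-1}$ pairs. It makes an error in every other pair. ∎

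The base $2^{3/4}\approx1.68$ exceeds the golden ratio that period three gives in [CNPW19]. Moreover, $G$ is triangular: its second coordinate evolves on its own. Sharkovsky's theorem remains valid for triangular maps [Klo79], and $G$ is at the bottom of the ordering.

### 3.2 A map with six rooms

We construct a map $\Phi$ on $Q=[0,24]\times[0,6]$ and rescale it at the end.

**Parameters.** Choose an integer $m_1\ge3$ with $2^{-m_1}\le\gamma$. For $j\ge1$ set
$$m_j=2^{j-1}m_1,\qquad z_0(\theta)=\theta,\qquad z_j(\theta)=4^{-m_j}\big(1+z_{j-1}(\theta)\big).\tag{3.1}$$

**Layout.** The rectangles $[4i,4i+4]\times[0,3]$, for $0\le i\le5$, are the *rooms*. From left to right they are named
$$A_-,\ B_-,\ C_-,\ A_+,\ B_+,\ C_+.$$
The three rooms with subscript $w$ form the *wing* $w$.

In a room $R$, we write $(s,y)_R$ for the point at height $y$ and horizontal offset $s\in[-2,2]$ from the center line. For $|z|\le1/4$, put
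$$e_R(z)=(z,\ 1+|z|)_R.$$
The ceilings, side walls and center lines of the rooms form the *comb*
$$Z=\big([0,24]\times\{3\}\big)\cup\big(\{0,2,\dots,24\}\times[0,3]\big).$$

**The idea.** The offset $s$ is a timer that is multiplied by four at each step. A timer set to $4^{-m}(1+z)$ reaches $1+z$ after $m$ steps, so it both counts time and stores the number $z$. Room $B$ prepares such a timer. Room $C$ folds the other coordinate while that timer runs. Room $A$ doubles the waiting time and sends the point to the wing selected by the folding. Points that miss a door fall into the comb and stay there.

**The rules.**

1. *Cores.* The core of a room is the set $|s|\le1/2$. On it, $\Phi(s,y)_R=(4s,\varphi(s,y))_R$, where
$$\varphi(s,y)=\begin{cases}\max\{y/16,\ 3y-6\}&\text{in }A_\pm,\\ \max\{y/2,\ 3y-6\}&\text{in }B_\pm,\\ \min\big\{3,\ \min_{0\le i\le4}|32y-16is|\big\}&\text{in }C_\pm.\end{cases}$$
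In each case $0\le\varphi\le3$ and $\varphi(s,3)=3$.

2. *The rest of the comb.* Side walls are fixed pointwise, and $\Phi(s,3)_R=(2\operatorname{sgn}s,\,3)_R$ for $|s|\ge1/2$.

3. *Doors of $A_w$.* There are two, $D^\pm=\{3/4\le\pm s\le5/4,\ 0\le y\le1\}$. For $p\in D^\pm$,
$$\Phi(p)=e_{B_\pm}\big(\operatorname{dist}(p,\partial D^\pm)\big).$$

4. *Door of $B_w$.* This is $\{3/4\le s\le5/4,\ 0\le y\le1\}$. On it,
$$\Phi(s,y)_{B_w}=\big(y,\ \max\{|s-1|,\ 24|s-1|-3,\ 6y-3\}\big)_{C_w}.$$

5. *Doors of $C_w$.* There are two, $E^-=\{1\le s\le3/2,\ 0\le y\le1\}$ and $E^+=\{1\le s\le3/2,\ 1\le y\le2\}$. For $p\in E^\pm$,
$$\Phi(p)=e_{A_w}\big(\pm\operatorname{dist}(p,\partial E^\pm)\big).$$

6. *Lobby.* For $(X,y)\in[0,24]\times[4,6]$,
$$\Phi(X,y)=e_{B_+}\Big(\min\big\{y-4,\ z_2\big(\tfrac{y-5}{8}\big)\big\}\Big).$$

The following claim is proved in Appendix A.

**Claim 3.3.** *Rules 1–6 are consistent. They extend to a PL map $\Phi:Q\to Q$ that sends every point not covered by the rules into $Z$.*

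### 3.3 Every recurrent point is fixed

The comb is the union of one horizontal segment and thirteen vertical ones. By rules 1 and 2, $\Phi$ maps each of these segments into itself by a nondecreasing function. So $Z$ is forward invariant, and every orbit in $Z$ converges to a fixed point.

Now consider an orbit that never meets $Z$. Each of its points lies in the lobby, in a door, or in a core with $s\ne0$. It leaves a core after finitely many steps, and must then be in a door of the same room. Hence it cycles forever through rooms of types $B$, $C$ and $A$. The next lemma shows that each cycle at least halves the initial value of the timer.

**Lemma 3.4.** *Let $0<z\le1/4$, and suppose that the orbit of $e_{B_w}(z)$ never meets $Z$. After leaving $B_w$, it next enters a room of type $B$ at a point $e_{B_\pm}(z'')$ with $0<z''\le z/2$.*

*Proof.* The orbit reaches the door of $B_w$ after some $n\ge1$ steps, at height $2^{-n}(1+z)$. By rule 4, this height becomes the timer in $C_w$.

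When the orbit reaches a door of $C_w$, its timer is therefore $s=2^a(1+z)$ for an integer $a$. Since $1\le s\le3/2$ and $1<1+z\le5/4$, we must have $a=0$. The point is thus at distance $z$ from the left side of the door. By rule 5 it moves to $e_{A_w}(z')$ with $|z'|\le z$. Also $z'\ne0$, because $e_{A_w}(0)\in Z$.

The orbit reaches a door of $A_w$ after some $n'\ge1$ further steps, so $4^{n'}|z'|\ge3/4$. Its height at that moment is
$$16^{-n'}(1+|z'|)\ \le\ \frac14\cdot\frac{4|z'|}{3}\cdot\frac54\ \le\ \frac z2.$$
By rule 3, $z''$ is at most this height. It is nonzero because the orbit avoids $Z$. ∎

**Lemma 3.5.** *$\Phi$ has trivial recurrence.*

*Proof.* Let $p$ be recurrent. If its orbit meets the closed invariant set $Z$, then $p\in Z$. Its orbit then converges to a fixed point, which must be $p$.

Otherwise the orbit contains a point $q=e_{B_w}(z)$ with $0<z\le1/4$. This point is also recurrent. It lies in the interior of $B_w$, at height greater than one.

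By Lemma 3.4, every later entry into $B_w$ has timer at most $z/2$. All other later points of the orbit in $B_w$ have height at most $5/8$, since the height has been halved at least once. So the orbit does not accumulate at $q$, a contradiction. ∎

### 3.4 Most orbits report a fast square wave

Let $\theta\in I=[0,1/8]$, and write $z_j=z_j(\theta)$. Then $0\le z_j\le1/8$ for all $j$. Let $\Delta(r)=\operatorname{dist}(r,4\mathbb Z)\in[0,2]$. For $j\ge1$ define
$$\delta_j=2^{-m_j},\qquad\psi_j(\theta)=8^{m_j}\,\frac{1+z_{j-1}}{1+z_{j+1}},\qquad w_j(\theta)=\begin{cases}+&\text{if }\Delta(\psi_j(\theta))>1,\\-&\text{otherwise.}\end{cases}$$
We will use the estimate
$$3z_{j+1}\le\tfrac{27}{8}\,16^{-m_j}\le\delta_j.\tag{3.2}$$
Call $\theta$ *good* if $\operatorname{dist}(\psi_j(\theta),\mathbb Z)\ge\delta_j$ for every $j\ge1$.

**Lemma 3.6 (One round).** *Let $\theta$ be good, $j\ge1$ and $w\in\{+,-\}$. The orbit of $e_{B_w}(z_{j+1})$ reaches $e_{B_{w_j}}(z_{j+2})$ after exactly $5m_j+3$ steps. Before that time it stays in wing $w$, with $|s|\le9/8$.*

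*Proof.* Write $m=m_j$. By (3.1),
$$z_j=4^{-m}(1+z_{j-1}),\qquad z_{j+1}=4^{-2m}(1+z_j),\qquad z_{j+2}=16^{-2m}(1+z_{j+1}).$$
In each of the three rooms below, the timer ends with $1\le|s|\le9/8$. At all earlier steps in that room $|s|\le9/32$, so the core rule applies.

*Room $B$.* After $2m$ steps the point is $\big(1+z_j,\ 4^{-m}(1+z_{j+1})\big)_{B_w}$. It is in the door, with $|s-1|\le1/8$ and $y\le1/2$. The maximum in rule 4 therefore equals $|s-1|=z_j$, and the next point is
$$\big(4^{-m}(1+z_{j+1}),\ \ 4^{-m}(1+z_{j-1})\big)_{C_w}.$$

*Room $C$.* If $0<s\le9/32$ and $r=y/s\in[0,2]$, then
$$\min_{0\le i\le4}|32y-16is|=4s\,\Delta(8r)<3.$$
So one step replaces the ratio $r$ by $\Delta(8r)$. The initial ratio is $(1+z_{j-1})/(1+z_{j+1})\in[0,2]$, and $\Delta(8\Delta(r))=\Delta(8r)$ for all real $r$. After $m$ steps the point is therefore
$$(1+z_{j+1},\ Y)_{C_w},\qquad Y=(1+z_{j+1})\,\Delta(\psi_j).$$

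Since $\theta$ is good, $\Delta(\psi_j)$ is at distance at least $\delta_j$ from $\{0,1,2\}$. Also $|Y-\Delta(\psi_j)|\le2z_{j+1}$. By (3.2), the point lies in $E^{w_j}$, at distance at least $z_{j+1}$ from its top and bottom. Its distance to the boundary of this door is thus exactly $z_{j+1}$, attained on the left side. The next point is $e_{A_w}(w_jz_{j+1})$.

*Room $A$.* After $2m$ steps the point is $\big(w_j(1+z_j),\ z_{j+2}\big)_{A_w}$. It lies in $D^{w_j}$, at distance exactly $z_{j+2}$ from the boundary. The next point is $e_{B_{w_j}}(z_{j+2})$.

The total number of steps is $(2m+1)+(m+1)+(2m+1)$. ∎

**Lemma 3.7.** *Let $\theta$ be uniform in $I$. Then $\theta$ is good with probability at least $1-10\gamma$. Moreover, if $\chi:I\to\{+,-\}$ is constant on each of $M$ intervals that partition $I$, then for every $j\ge1$,*
$$\Pr[\chi(\theta)\ne w_j(\theta)]\ge\tfrac12-(M+1)\delta_j.$$

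*Proof.* The function $z_i$ is affine in $\theta$, with slope $\lambda_i=4^{-(m_1+\dots+m_i)}=4^{m_1-m_{i+1}}$. Hence
$$\psi_j'(\theta)=\frac{8^{m_j}\kappa}{(1+z_{j+1})^2},\qquad\kappa=\lambda_{j-1}(1+z_{j+1})-\lambda_{j+1}(1+z_{j-1}).$$
The number $\kappa$ does not depend on $\theta$. It is at least $\lambda_{j-1}/2$, because $\lambda_{j+1}\le\lambda_{j-1}/16$. By (3.2), the denominator lies in $[1,1+\delta_j]$.

This has two consequences. First, $\psi_j'\ge4^{m_1-1}2^{m_j}\ge16/\delta_j$. So $\psi_j$ is increasing, and $J=\psi_j(I)$ has length $L\ge2/\delta_j$. Second, the density of $\psi_j(\theta)$ varies over $J$ by a factor of at most $1+\delta_j$. Its law is therefore within total variation distance $\delta_j$ of the uniform law on $J$.

A uniform point of $J$ is within $\delta_j$ of an integer with probability at most $2\delta_j(L+2)/L\le4\delta_j$. Thus $\theta$ fails to be good with probability at most
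$$\sum_{j\ge1}5\delta_j\le10\cdot2^{-m_1}\le10\gamma.$$

For the second assertion, note that $w_j$, as a function of $\psi_j$, alternates in sign on consecutive intervals of length two. In any interval $J'$, each sign therefore occupies length at least $|J'|/2-1$. Apply this to the images of the $M$ intervals. Under the uniform law on $J$, the probability of disagreement is at least $1/2-M/L\ge 1/2-M\delta_j$. Changing the law costs at most $\delta_j$. ∎

*Proof of Theorem 3.1.* Let $H_1:[0,24]\to[0,1]$ be an increasing PL bijection with $H_1(11.5)=\gamma$ and $H_1(12.5)=1-\gamma$. Let $H_2:[0,6]\to[0,1]$ be an increasing PL bijection that is affine on $[5,6]$ and has $H_2(5)=\gamma$. Put $H=H_1\times H_2$ and
$$F=H\circ\Phi\circ H^{-1}.$$
This map is PL, and it has trivial recurrence by Lemma 3.5.

Fix $x_1$ and condition on $x_2\ge\gamma$. Then $\theta=(H_2^{-1}(x_2)-5)/8$ is an affine function of $x_2$, and it is uniform in $I$. By rule 6, the $\Phi$-orbit of $H^{-1}(x_1,x_2)$ is at $e_{B_+}(z_2(\theta))$ at time one.

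Set $t_0=1$, $t_j=t_{j-1}+5m_j+3$ and $k_0=t_1$. Given $k\ge k_0$, choose $j\ge1$ with $t_j\le k<t_{j+1}$. Since $3j\le m_j$,
$$k<t_{j+1}=20m_j+3j+4-5m_1\le21m_j.$$
Hence $\delta_j\le2^{-k/21}$.

If $\theta$ is good, Lemma 3.6 shows that at time $k$ the orbit is in wing $w_j(\theta)$, with $|s|\le9/8$. Its horizontal coordinate is then below $11.5$ if $w_j=-$, and above $12.5$ if $w_j=+$. So $f_k(x_1,x_2)\ge c$ exactly when $w_j(\theta)=+$.

By Lemma 3.7, the conditional probability that $\chi$ is wrong is at least $1/2-10\gamma-(M+1)2^{-k/21}$. Removing the conditioning costs at most $\gamma$. ∎

## 4 Chaos-Free Lower Bounds for DNNs

We measure classification error over the whole square. For a threshold $c$ and uniform $x\in[0,1]^2$, let
$$\mathcal R_c(g)=\Pr\Big[\mathbf 1[g(x)\ge c]\ne\mathbf 1[f_k(x)\ge c]\Big].$$

Take $F$ from Theorem 3.1, let $k\ge k_0$, and let $g$ have $l$ layers and width $u$. On each vertical segment, Lemma 2.1 lets us apply Theorem 3.1 with $M\le2(u+1)^l$. Integrating over $x_1$ gives
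$$\mathcal R_c(g)\ge\tfrac12-11\gamma-3(u+1)^l2^{-k/21}\qquad\text{for all }c\in(\gamma,1-\gamma).$$
The distance between two real numbers is the measure of the set of thresholds that separate them. Therefore
$$\|g-f_k\|_{L^1}\ \ge\ \int_\gamma^{1-\gamma}\mathcal R_c(g)\,dc\ \ge\ \tfrac12-12\gamma-3(u+1)^l2^{-k/21}.$$
By Lemma 2.2, $F$ is a ReLU network. Choosing $\gamma\le\eta/12$, we have proved the following.

**Theorem 4.1 (Depth separation without chaos).** *For every $\eta>0$ there are a two-layer ReLU network $F:[0,1]^2\to[0,1]^2$ and an integer $k_0$ such that:*

1. *Every recurrent point of $F$ is fixed. In particular, $h(F)=0$ and $F$ has no period other than one.*
2. *For every $k\ge k_0$ and every network $g$ with $l$ layers and width $u$,*
$$\min\big\{\mathcal R_{1/2}(g),\ \|g-f_k\|_{L^1}\big\}\ \ge\ \frac12-\eta-\frac{3(u+1)^l}{2^{k/21}}.$$

For example, take $\eta=1/16$. Both errors are at least $1/4$ whenever $u\le2^{k/(21l)}/32$. By contrast, $f_k$ is computed exactly with $2k$ layers of constant width.

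**Remark 4.2 (Optimality).** The theorem is sharp in three respects.

- *Dimension.* There is no example with one input, by Section 1.1.
- *Error.* For each of the two errors, some constant function achieves at most $1/2$.
- *Exponent.* For $2\le l\le k$, split the $k$ iterations into $\lfloor l/2\rfloor$ blocks of length $O(k/l)$. Each block uses $2^{O(k/l)}$ affine functions. By Lemma 2.2, $F^k$ is computed exactly with at most $l$ layers and width $2^{O(k/l)}$.

We have not optimized the constant $21$.

## 5 Generic Parameters Restore the Role of Chaos

Let $F:\mathbb R^d\to\mathbb R^d$ be a ReLU network with $n$ hidden units, numbered layer by layer, each with its own bias. Write $a_i(x)$ for the pre-activation of unit $i$ on input $x$. Let $\pi(x)\in\{0,1\}^n$ record which of the $a_i(x)$ are positive.

The *$k$-pattern* of $x$ is $\big(\pi(x),\dots,\pi(F^{k-1}(x))\big)$. On the set of points with a given $k$-pattern, each of $F,\dots,F^k$ agrees with an affine map.

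**Theorem 5.1.** *Fix an architecture. For Lebesgue-almost every choice of weights and biases, the following holds for every nonempty convex polytope $K$ with $F(K)\subseteq K$. Let $h=h(F|_K)$, and let $N_k$ be the number of $k$-patterns of points of $K$.*

1. *We have $\lim_{k\to\infty}\frac1k\log N_k=h$.*
2. *If $h=0$, then $F^k|_K$ is computed exactly by a network with $\lceil\log(d+1)\rceil$ layers and width $2^{o(k)}$.*
3. *If $h>0$, there is an $\varepsilon>0$ with the following property. For every $l\ge1$ and infinitely many $k$, any $l$-layer network within $\varepsilon$ of $F^k$ uniformly on $K$ has width greater than $2^{hk/(2dl)}$.*

### 5.1 A generic orbit meets at most $d$ breakpoints

Call $F$ *transverse* if, for every $x\in\mathbb R^d$, at most $d$ pairs $(t,i)$ with $t\ge0$ satisfy $a_i(F^t(x))=0$.

If the iterations had independent biases, one could move each breakpoint separately. Here a change of bias affects all times at once. We separate the times by multiplying the output by a scalar, which enters time $t$ through its $t$-th power.

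**Lemma 5.2.** *Fix arbitrary weights and output biases, and let $F_b$ be the network with hidden biases $b\in\mathbb R^n$. Then $\alpha F_b$ is transverse for almost every $(\alpha,b)\in\mathbb R^{1+n}$. Consequently, almost every network with the given architecture is transverse.*

*Proof.* For $\pi\in\{0,1\}^n$, replace the $i$-th ReLU by multiplication by $\pi_i$. The $i$-th pre-activation becomes $w_i^\pi\cdot x+\beta_i^\pi(b)$, and the output becomes $M^\pi x+v^\pi(b)$. Here $w_i^\pi$ and $M^\pi$ do not depend on $b$, the function $v^\pi$ is affine, and
$$\beta_i^\pi(b)=b_i+(\text{a linear form in }b_1,\dots,b_{i-1}).\tag{5.1}$$

Fix a word $\omega=(\pi^0,\dots,\pi^T)$ and a set $\Lambda$ of $d+1$ pairs $(t,i)$ with $t\le T$. Suppose that $x$ has pattern $\omega$ under $F=\alpha F_b$. Iterating $x_{t+1}=\alpha\big(M^{\pi^t}x_t+v^{\pi^t}(b)\big)$ gives
$$a_i(F^t(x))=\alpha^t\,\ell_{t,i}\cdot x+q_{t,i}(\alpha,b).\tag{5.2}$$
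The vectors $\ell_{t,i}\in\mathbb R^d$ and the polynomials $q_{t,i}$ are determined by $\omega$ and the fixed parameters. Moreover, $q_{t,i}(0,b)=\beta_i^{\pi^t}(b)$.

The $d+1$ vectors indexed by $\Lambda$ satisfy a nontrivial relation $\sum c_{t,i}\ell_{t,i}=0$. Fix one, and discard its zero terms. Let $(t^*,i^*)$ be the lexicographically largest remaining pair, and define the polynomial
$$P(\alpha,b)=\sum c_{t,i}\,\alpha^{t^*-t}\,q_{t,i}(\alpha,b).$$

If all the pre-activations indexed by $\Lambda$ vanish at $x$, then multiplying (5.2) by $c_{t,i}\alpha^{t^*-t}$ and summing gives $P(\alpha,b)=0$. But $P$ is not the zero polynomial: by (5.1), the coefficient of $b_{i^*}$ in $P(0,b)$ is $c_{t^*,i^*}\ne0$. So its zero set has measure zero. There are countably many choices of $(\omega,\Lambda)$, which proves the first assertion.

For the second, let $\mathcal B$ be the set of non-transverse parameter vectors. It is a countable union of semialgebraic sets, hence measurable. Let $L_\alpha$ be the linear map on parameters that multiplies the output layer by $\alpha$. By the first assertion and Fubini's theorem, $L_\alpha^{-1}(\mathcal B)$ has measure zero for some $\alpha\ne0$. Since $L_\alpha$ is invertible, so does $\mathcal B$. ∎

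### 5.2 Entropy determines the number of patterns

We use the usual volume bound for packings:

$(\ast)$ In an affine subspace of dimension at most $d$ of a normed space, a set of diameter $D$ contains at most $(1+2D/\varepsilon)^d$ points at pairwise distances greater than $\varepsilon$.

*Proof of Theorem 5.1.* By Lemma 5.2 we may assume that $F$ is transverse.

*Part 1.* This is the small-multiplicity argument credited in Section 1.4. The limit exists because $N_{k+m}\le N_kN_m$.

The orbit segments $(x,\dots,F^{k-1}(x))$ with a given $k$-pattern lie in a $d$-dimensional affine subspace of $(\mathbb R^{dk},\|\cdot\|_\infty)$. They form a set of diameter at most $\operatorname{diam}K$. By $(\ast)$,
$$S(k,\varepsilon)\le(1+2\operatorname{diam}K/\varepsilon)^d\,N_k.$$
So the limit is at least $h$.

For the reverse inequality, fix $m$. Nonzero pre-activations keep their signs under small changes of the input. By transversality, every point therefore has a neighborhood in which at most $2^d$ different $m$-patterns occur. By compactness, there is an $\varepsilon>0$ such that the same holds for every closed $\varepsilon$-ball centered in $K$.

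Take a largest $(jm,\varepsilon)$-separated set. Every orbit in $K$ stays within $\varepsilon$ of the orbit of one of its points at all times $t<jm$. Once that point is chosen, each of the $j$ consecutive blocks of length $m$ in the pattern has at most $2^d$ possibilities. Thus
$$N_{jm}\le2^{dj}\,S(jm,\varepsilon).$$
So the limit is at most $h+d/m$, for every $m$.

*Part 2.* Each coordinate of $F^k|_K$ agrees at every point with one of $N_k=2^{o(k)}$ affine functions. Apply Lemma 2.2.

*Part 3.* This part does not need transversality. Choose $\varepsilon$ with $\limsup_k\frac1k\log S(k,3\varepsilon)>h/2$. Suppose that, for some $l$ and all large $t$, the map $F^t$ has an $\varepsilon$-approximation $g_t$ with $l$ layers and width at most $2^{ht/(2dl)}$. For the finitely many other $t$, take any $l$-layer $\varepsilon$-approximation.

Place $g_0,\dots,g_{k-1}$ side by side. The result is an $l$-layer network of width $U=O(2^{hk/(2dl)})$. A family of $U$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}\binom Ui\le(U+1)^d$ on/off patterns. Applying this layer by layer partitions $K$ into at most $(U+1)^{dl}$ sets on which the combined network is affine.

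The combined network maps a $(k,3\varepsilon)$-separated set to points at pairwise distances greater than $\varepsilon$. Its image has diameter at most $\operatorname{diam}K+2\varepsilon$. By $(\ast)$,
$$S(k,3\varepsilon)=O\big((U+1)^{dl}\big)=O(2^{hk/2}),$$
which contradicts the choice of $\varepsilon$. ∎

## 6 Further Discussion

### 6.1 The effect of bias terms

It was observed in [CNPW19] that a small perturbation can destroy period three at a critical parameter value. Separations without chaos are always fragile. In both of our examples the folding lines pass through a fixed point, which violates transversality. More generally, perturb the hidden biases and the output scale of any network at random, with a density. Almost surely, on every invariant polytope, the new network either has positive entropy or has iterates of subexponential width at constant depth.

### 6.2 Chaos as a characterization

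For iterates of a ReLU network, positive entropy is necessary for exponential depth separation in dimension one. It is also necessary for almost every network in every dimension. It is not necessary in general, already in dimension two.

These statements take chaos to mean positive entropy, which on the interval is the period condition of [CNPW19]. Theorem 4.1 does not exclude weaker notions, such as the existence of Li–Yorke pairs. The map $G$ has no such pairs, since all its orbits converge, but its lower bound holds only on selected points.

We leave two questions open. Can the width $2^{o(k)}$ in Theorem 5.1 be replaced by a polynomial for almost every network of zero entropy? Does part 3 of that theorem hold for all large $k$?

## A Appendix

*Proof of Claim 3.3.* Let $V$ be the union of the comb, the cores, the doors and the lobby.

*Consistency.* Every rule is PL, since the distance from a point of a rectangle to its boundary is a minimum of four affine functions. The domains of the rules overlap in only three ways.

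- At $(\pm\frac12,3)_R$, rules 1 and 2 both give $(\pm2,3)_R$.
- On side walls, including their top endpoints, every applicable prescription is the identity.
- On $E^-\cap E^+$, both formulas of rule 5 give $e_{A_w}(0)$.

So the rules define a PL map $\Phi:V\to Q$.

*Boundary values.* Let $W$ be the closure of $Q\setminus V$. A point of $V\cap W$ lies in the comb, on a side $|s|=1/2$ of a core, on the boundary of a door, or on the bottom of the lobby. Each of these is mapped into $Z$.

- The comb is mapped into itself, and the sides of a core go to side walls.
- The boundaries of the doors of $A_w$ and $C_w$, and the bottom of the lobby, go to points $e_R(0)$.
- The bottom of the door of $B_w$ goes to the center line of $C_w$. Its other three sides go to the ceiling.

*Extension.* A PL map from a subpolyhedron of a compact polyhedron into a convex set extends to a PL map of the whole polyhedron into that set. To see this, triangulate compatibly with the map, assign arbitrary values in the convex set to the remaining vertices, and interpolate.

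We first use this to build a PL retraction $\rho:Q\to Z$. The left, top and right sides of a half-room $[2i,2i+2]\times[0,3]$ form an arc. Parametrize it by arclength as $\lambda:[0,8]\to Z$. Extend $\lambda^{-1}$ to a PL map from the half-room into $[0,8]$, and compose with $\lambda$. The resulting maps are the identity on shared sides, so they fit together. Precomposing with $(X,y)\mapsto(X,\min\{y,3\})$ gives $\rho$.

Finally, extend $\Phi|_{V\cap W}$ to a PL map $\Psi:W\to Q$, and set $\Phi=\rho\circ\Psi$ on $W$. Since $\Phi(V\cap W)\subseteq Z$, the two definitions agree on $V\cap W$. The resulting map is PL on $Q$ and sends $W$ into $Z$. ∎
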